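# A Short Proof of the Euler–Lagrange Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a Banach space with separable dual, and let $z$ be a local minimizer, with free endpoints, of $\int_a^b L_t(x,\dot x)\,dt$. Suppose that $L$ is measurable in $t$, continuous in $(x,\dot x)$, and pseudo locally Lipschitz along $z$ in one direction of the form $(0,v)$. We show directly from the Hahn–Banach theorem that some absolutely continuous $\alpha:[a,b]\to X^*$ satisfies

$$(\dot\alpha(t),\alpha(t))\in\partial^\uparrow L_t(z(t),\dot z(t))\quad\text{for a.a. }t.$$

Lai (1998) stated this inclusion under hypotheses that end with two alternatives. We obtain his theorem in full under the first alternative, and under the second when a condition on a normal cone is added. With his notation read as in Section 3, the second alternative alone is not sufficient: we give a counterexample with $X=\mathbb R$.

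*MSC:* 49K05, 49J52. *Key words:* Euler–Lagrange inclusion, generalized subgradient, pseudo locally Lipschitz.

## 1. Introduction

Minimizing out the control in an optimal control problem leads to a problem of Lagrange,

$$(P)\qquad\text{minimize}\quad J(x)=\int_a^b L_t(x(t),\dot x(t))\,dt\quad\text{over arcs }x:[a,b]\to X.$$

The resulting Lagrangian is usually not smooth. In place of the equation $\frac{d}{dt}L_{t,\dot x}=L_{t,x}$, one therefore seeks, for a solution $z$, an absolutely continuous $\alpha$ with

$$(\dot\alpha(t),\alpha(t))\in\partial^\uparrow L_t(z(t),\dot z(t))\quad\text{for a.a. }t\in[a,b].\tag{1.1}$$

Rockafellar [14] treated convex Lagrangians, and Clarke [4, 5] Lipschitz ones. Finer conditions are known in finite dimensions [6, 11]. Lai [12, Theorem 1] stated (1.1) for pseudo locally Lipschitz Lagrangians on a Banach space; see also [3]. His argument quotes from Chen and Lai [2] a rule for moving $\partial^\uparrow$ under the integral sign, and finishes with a du Bois-Reymond computation. Garrido, Pérez-Aros and Vilches [10, Section 8] treat Lipschitz data in Asplund spaces by a rule of the same kind, which they build on measurable selections and conjugates of integral functionals. Further interchange rules appear in [7, 9].

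The proof below needs no interchange rule, measurable selection, description of the dual of a Bochner space, or variational principle. We take one linear functional $\Lambda$ from the Hahn–Banach theorem and define

$$\langle\alpha(t),u\rangle=\Lambda\big(\chi_{[a,t]}(u,0)\big).$$

The lack of Lipschitz continuity costs only a scalar linear differential equation.

Lai's last hypothesis consists of two alternatives, (iv)(a) and (iv)(b) in Section 3. Under (iv)(a) we prove his theorem at full strength and also obtain $\alpha(a)=\alpha(b)=0$. **Under (iv)(b) alone the statement, as read in Section 3, is false.** We prove that case under an added condition, and the final example shows that the condition cannot be omitted. I have not seen [2, 3], so these comments concern only the statement in [12].

Several ideas are borrowed. Passing from a first-variation inequality to a multiplier by convexity is Clarke's scheme [5], and the use of Hahn–Banach for this purpose is well known (cf. [1]). Absorbing errors along an interior direction is familiar from Rockafellar's directionally Lipschitzian calculus [15]. The example exploits the known fact that state constraints can make adjoint arcs jump [13]. What this note adds is the direct argument and the counterexample.

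## 2. Preliminaries and Definitions

Throughout, $X$ is a real Banach space with separable dual, so $X$ is separable too. We use the classical fact that an absolutely continuous function with values in a separable dual space is differentiable a.e. and is an indefinite integral of its derivative [8, Chapters III and IV].

Put $E=X\times X$ and $\|(s,v)\|=\|s\|+\|v\|$. For $1\le p\le\infty$, let $A^p_X$ be the space of arcs $x(t)=x(a)+\int_a^t\dot x$ with $\dot x\in L^p([a,b],X)$, normed by $\|x(a)\|+\|\dot x\|_p$. Write $Dx=(x,\dot x)$. A *test arc* is an element $y$ of $A^\infty_X$, and we always take a bounded representative of $Dy$. Integrals without limits are over $[a,b]$.

For continuous $f:E\to\mathbb R$, Rockafellar's directional derivative and subgradient [16] are

$$f^\uparrow(e_0;w)=\sup_{\varepsilon>0}\ \limsup_{e\to e_0,\ \lambda\downarrow0}q^\varepsilon(e,\lambda),\qquad q^\varepsilon(e,\lambda)=\inf_{\|h\|<\varepsilon}\frac{f(e+\lambda(w+h))-f(e)}{\lambda},\tag{2.1}$$

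$$\partial^\uparrow f(e_0)=\{\xi\in E^*:\ \langle\xi,w\rangle\le f^\uparrow(e_0;w)\text{ for all }w\in E\}.$$

The value $e=e_0$ is allowed in (2.1). The function $f^\uparrow(e_0;\cdot)$ is *sublinear*, meaning that its epigraph is a convex cone. For homogeneity, rescale $\lambda$. For sums, move from $e$ to $e'=e+\lambda(w_1+h_1)$, which also tends to $e_0$, and then to $e'+\lambda(w_2+h_2)$.

**Lemma.** *Let $f_t(e)$ be measurable in $t$ and continuous in $e$. If $w:[a,b]\to E$ is measurable, so is $t\mapsto f_t^\uparrow(0;w(t))$.*

**Proof.** In (2.1) we may restrict $\varepsilon$ to the numbers $1/n$ and, by continuity, $h$ to a countable dense set. For $(e',\lambda')$ near $(e,\lambda)$, the ball $B(e'+\lambda'w,\lambda'\varepsilon/2)$ lies in $B(e+\lambda w,\lambda\varepsilon)$. Hence

$$\liminf_{(e',\lambda')\to(e,\lambda)}q^{\varepsilon/2}(e',\lambda')\ge q^\varepsilon(e,\lambda).$$

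So (2.1) is also unchanged if $(e,\lambda)$ is restricted to a fixed countable dense set. Only countable suprema and infima of measurable functions remain. ∎

## 3. Lagrange Problem

We consider $(P)$ on $A^p_X$, with no endpoint constraints, and always assume:

**(i)** $L_t(s,v)\in\mathbb R$ is measurable in $t$ and continuous in $(s,v)$.

An arc $z$ is a *local solution* if $J(z)$ is finite and no $x$ near $z$ in $A^p_X$ has $J(x)<J(z)$. Given $z$, put

$$f_t(e)=L_t(Dz(t)+e)-L_t(Dz(t)),\qquad \varphi_t(w)=f_t^\uparrow(0;w)=L_t^\uparrow(Dz(t);w).$$

We call $L$ *pseudo locally Lipschitz along $z$ in the direction $d\in E$* if there are $\rho>0$ and an integrable $k\ge0$ such that, for a.a. $t$,

$$f_t(e+\lambda w)\le f_t(e)+\lambda k(t)\quad\text{whenever }\|e\|\le\rho,\ \|w-d\|\le\rho,\ 0\le\lambda\le\rho.\tag{3.1}$$

Lai bounds the difference quotient by $k_1(t)\|w\|+k_2(t)$, with $k_1\in L^q$ and $k_2\in L^p$. This implies (3.1).

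The symbol $\mathcal L$ in [12] is not defined there. We take it to be $\mathcal L(w)=\int\varphi_t(w)\,dt$ for $w\in E$. Thus $\operatorname{Dom}\mathcal L$ is the convex cone of those $w$ for which $t\mapsto\varphi_t(w)$ has an integrable majorant. Its normal cone at the origin is

$$N=\{\xi\in E^*:\ \xi\le0\text{ on }\operatorname{Dom}\mathcal L\}.$$

With $\operatorname{Dom}\varphi_t=\{w:\varphi_t(w)<\infty\}$, Lai's other hypotheses are:

**(ii)** $\bigcap_t\operatorname{Int}\operatorname{Dom}\varphi_t\ne\emptyset$, and $L$ is pseudo locally Lipschitz along $z$ in each direction that belongs to $\operatorname{Int}\operatorname{Dom}\varphi_t$ for a.a. $t$;

**(iii)** $\varphi_t(0)=0$ for all $t$;

**(iv)** either **(a)** $N=\{0\}$, or **(b)** $\operatorname{Dom}\mathcal L=\operatorname{Dom}\varphi_t$ for all $t$ in a set of positive measure.

Condition (iii) is printed in [12] as $L^\uparrow_t(z,\dot z;\cdot,\cdot)=0$. If this meant $\varphi_t\equiv0$, the whole theorem would hold trivially with $\alpha=0$.

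## 4. Euler–Lagrange Inclusion

**Theorem 1.** *Let $X^*$ be separable, let (i) hold, and let $z\in A^p_X$ be a local solution of $(P)$. Suppose that $L$ is pseudo locally Lipschitz along $z$ in some direction $d=(0,v)$, where $v=0$ is allowed. Then there is an absolutely continuous $\alpha:[a,b]\to X^*$ satisfying (1.1) and $\alpha(a)=\alpha(b)=0$.*

**Proof.** Discard the exceptional null set in (3.1), divide $d$ and $k$ by $\rho$, and put $\delta=\min(\rho,\rho^2)$. Then, whenever $\mu\ge0$ and $\|w-\mu d\|\le\mu$,

$$f_t(e+\lambda w)\le f_t(e)+\lambda\mu k(t)\quad\text{for }\|e\|\le\delta,\ \lambda>0,\ \lambda\mu\le\delta,\tag{4.1}$$

and consequently

$$\varphi_t(w)\le\mu k(t).\tag{4.2}$$

*Step 1. A correcting arc.* Given a bounded measurable function $\theta\ge0$, set

$$\eta(t)=\int_a^t e^{\|v\|(t-\tau)}\theta(\tau)\,d\tau,\qquad \mu=\dot\eta=\|v\|\eta+\theta,\qquad c=\eta v.$$

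Then $c$ is a test arc, and $Dc-\mu d=(\eta v,0)$ has norm $\mu-\theta$. Therefore

$$\|Dc(t)+h-\mu(t)d\|\le\mu(t)\quad\text{whenever }\|h\|\le\theta(t).\tag{4.3}$$

Put $M=e^{\|v\|(b-a)}$ and $K=k+M\|v\|\int k$. The function $K$ is integrable and independent of $\theta$, and the formula for $\eta$ gives

$$\sup\mu\le M\sup\theta,\qquad\int k\mu\le\int K\theta.\tag{4.4}$$

*Step 2. The first variation.* We claim that, for a test arc $y$ and an integrable function $r$,

$$\varphi_t(Dy(t))\le r(t)\ \text{ a.e.}\quad\Longrightarrow\quad\int r\ge0.\tag{4.5}$$

Fix $\varepsilon>0$. For $\lambda>0$ let

$$T_\lambda=\Big\{t:\ \inf_{\|h\|<\varepsilon}f_t\big(\lambda(Dy(t)-h)\big)<\lambda(r(t)+\varepsilon)\Big\}.$$

This set is measurable, since a countable dense set of $h$ suffices. By (2.1) with $e=0$, almost every $t$ belongs to $T_\lambda$ for all small $\lambda$.

Apply Step 1 with $\theta=\varepsilon$ on $T_\lambda$ and $\theta=\|Dy\|$ elsewhere. For each $t$ there is an $h$ with $\|h\|\le\theta(t)$ and

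$$f_t\big(\lambda(Dy(t)-h)\big)\le\lambda(r(t)+\varepsilon)\chi_{T_\lambda}(t);$$

outside $T_\lambda$, take $h=Dy(t)$. The functions $\theta$, $\mu$ and $Dc$ are bounded uniformly in $\lambda$. So for small $\lambda$, by (4.3), we may use (4.1) with $e=\lambda(Dy(t)-h)$ and $w=Dc(t)+h$. The vector $h$ cancels, leaving

$$f_t\big(\lambda D(y+c)(t)\big)\le\lambda\big[(r(t)+\varepsilon)\chi_{T_\lambda}(t)+k(t)\mu(t)\big].$$

In particular, $h$ need not be chosen measurably. Since $z+\lambda(y+c)\to z$ in $A^p_X$, minimality and (4.4) give, for small $\lambda$,

$$0\le\int_{T_\lambda}(r+\varepsilon)+\int K\theta.$$

As $\lambda\downarrow0$, the right side tends to $\int(r+\varepsilon+\varepsilon K)$ by dominated convergence. Letting $\varepsilon\downarrow0$ proves (4.5).

*Step 3. The adjoint arc.* For $w\in L^\infty([a,b],E)$ define

$$S(w)=\inf\Big\{\int r:\ r\in L^1,\ \ \varphi_t(w(t)+Dy(t))\le r(t)\text{ a.e. for some test arc }y\Big\}.$$

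Take $\theta=\|w(\cdot)\|$ in Step 1 and $y=c$. Then (4.2)–(4.4) give $S(w)\le\int K\|w\|$. Sublinearity of $\varphi_t$ and (4.5) give $S(w)+S(-w)\ge0$. Thus $S$ is finite, and it is sublinear because each $\varphi_t$ is. Also $S(Dy)\le0$ for every test arc $y$, as we see by using $-y$ in the definition.

By the Hahn–Banach theorem there is a linear functional $\Lambda\le S$. Applying this inequality to $\pm w$ and $\pm Dy$, we get

$$|\Lambda(w)|\le\int K\|w\|,\qquad\Lambda(Dy)=0\ \text{ for every test arc }y.\tag{4.6}$$

Define $\alpha(t)\in X^*$ by $\langle\alpha(t),u\rangle=\Lambda(\chi_{[a,t]}(u,0))$. Then $\|\alpha(t)-\alpha(s)\|\le\int_s^tK$ for $s\le t$, so $\alpha$ is absolutely continuous. Clearly $\alpha(a)=0$, and constant test arcs give $\alpha(b)=0$.

*Step 4. The inclusion.* Put $\xi=(\dot\alpha,\alpha)$ and let $y$ be a test arc. Applying (4.6) to the test arc $\tau\mapsto y(\min(\tau,t))-y(t)$ gives

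$$\Lambda(\chi_{[a,t]}Dy)=\langle\alpha(t),y(t)\rangle=\int_a^t\langle\xi,Dy\rangle.$$

By (4.6), $T\mapsto\Lambda(\chi_TDy)$ is an absolutely continuous signed measure. It therefore equals $\int_T\langle\xi,Dy\rangle$ for every measurable $T$.

For rational $\beta$, take

$$T=\{t:\ \varphi_t(Dy(t))<\beta<\langle\xi(t),Dy(t)\rangle\},$$

which is measurable by the Lemma. Since $\varphi_t(0)\le0$,

$$\int_T\langle\xi,Dy\rangle=\Lambda(\chi_TDy)\le S(\chi_TDy)\le\beta|T|.$$

So $T$ is null, and hence $\langle\xi(t),Dy(t)\rangle\le\varphi_t(Dy(t))$ a.e.

Outside one null set, this inequality holds for all arcs $y(t)=u_0+tu_1$ with $u_0,u_1$ in a countable dense subset of $X$. Fix $t$ outside that set. The corresponding vectors $Dy(t)$ are dense in $E$. Suppose that $\varphi_t(w)\le\beta$, where $w\in E$ and $\beta\in\mathbb R$. For each $\mu>0$, choose one of these vectors, $w_\mu$, with $\|w_\mu-w-\mu d\|\le\mu$. Sublinearity and (4.2) yield

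$$\langle\xi(t),w_\mu\rangle\le\varphi_t(w_\mu)\le\beta+\mu k(t).$$

Letting $\mu\downarrow0$ gives $\langle\xi(t),w\rangle\le\beta$. Thus $\xi(t)\le\varphi_t$ on $E$, which is (1.1). ∎

We now deduce Lai's theorem.

**Theorem 2.** *Let $X^*$ be separable, let $z\in A^p_X$ be a local solution of $(P)$, and assume (i), (ii) and*

**(iv′)** *$N$ contains no element $(x^*,0)$ with $x^*\ne0$.*

*Then the conclusion of Theorem 1 holds. In particular, it holds under (i), (ii) and (iv)(a).*

**Proof.** Let $C=\operatorname{Dom}\mathcal L$ and take $d_0\in\bigcap_t\operatorname{Int}\operatorname{Dom}\varphi_t$. By (3.1) in the direction $d_0$, we have $\varphi_t\le k(t)$ on a fixed ball about $d_0$. So $d_0\in\operatorname{Int}C$.

If $\operatorname{Int}C$ missed the subspace $\{0\}\times X$, separating them would give a nonzero $(x^*,0)\in N$. Hence some $d=(0,v)$ lies in $\operatorname{Int}C$. Choose $\varepsilon>0$ with $d-\varepsilon d_0\in C$. For a.a. $t$,

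$$d=(d-\varepsilon d_0)+\varepsilon d_0\in\operatorname{Dom}\varphi_t+\operatorname{Int}\operatorname{Dom}\varphi_t\subset\operatorname{Int}\operatorname{Dom}\varphi_t.$$

By (ii), Theorem 1 applies. ∎

**Remarks.**

1. Hypothesis (iii) is not needed. Under (iv)(a), the same separation argument with $\{0\}$ in place of $\{0\}\times X$ gives $d=0$. Step 1 then reduces to $c=0$, $\mu=\theta$, $K=k$.

2. Condition (iv′) is strictly weaker than (iv)(a). For the non-Lipschitz function $L(s,v)=\sqrt{\max(s-v,0)}$ on $\mathbb R^2$ and $z=0$, the cone $N$ is the ray through $(1,-1)$.

3. Case (iv)(a) is also covered if $\mathcal L$ is read as an integral functional on $L^p([a,b],E)$ or on $A^p_X\times L^p([a,b],X)$. The condition then says that $\operatorname{Dom}\mathcal L$ is dense in that space. Approximate the constant $-d_0$ from this domain and pass to a subsequence converging a.e. This puts $-d_0$ in the closure of $\operatorname{Dom}\varphi_t$ for a.a. $t$. Adding $d_0$ gives $0\in\operatorname{Int}\operatorname{Dom}\varphi_t$, so (ii) and Theorem 1 apply with $d=0$.

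The Lipschitz and smooth cases (cf. [12, Theorems 2 and 3]) follow at once.

**Theorem 3.** *Let $X^*$ be separable, let (i) hold, and let $z$ be a local solution of $(P)$. Suppose that $L_t$ is Lipschitz with an integrable constant $k(t)$ on a ball of fixed radius about $Dz(t)$. Then the conclusion of Theorem 1 holds with Clarke's subgradient $\partial^0$ in place of $\partial^\uparrow$. If each $L_t$ is also $C^1$, then $\alpha=L_{t,\dot x}(z,\dot z)$ and $\dot\alpha=L_{t,x}(z,\dot z)$ a.e.*

**Proof.** Condition (3.1) holds with $d=0$. The vector $h$ changes the quotient in (2.1) by at most $\varepsilon k(t)$, so $\varphi_t$ is Clarke's directional derivative. In the $C^1$ case it is the differential of $L_t$ at $Dz(t)$. ∎

Finally we show that (i)–(iii) and (iv)(b) do not imply (1.1).

**Example.** Let $X=\mathbb R$, $[a,b]=[-1,1]$ and $p=2$. Write $s_-=\max(-s,0)$ and put

$$L_t(s,v)=s+\gamma(t)v+m(t)\sqrt{s_-},\qquad\gamma(t)=t-\operatorname{sgn}t,\qquad m(t)=|t|^{-3/4},$$

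with $m(0)=1$. Then $z=0$ is a local solution, and (i)–(iii) and (iv)(b) hold. No absolutely continuous $\alpha$ satisfies (1.1).

**Solution.** Integrating by parts on $[-1,0]$ and on $[0,1]$ gives

$$J(x)=2x(0)+\int m\sqrt{x_-}.$$

This functional is finite and continuous on $A^2_{\mathbb R}$, and $J(x)\ge0=J(0)$ when $x(0)\ge0$. Suppose that $x(0)=-\sigma$ with $0<\sigma\le1$, and that $\|\dot x\|_2\le1$. Then $|x(t)-x(0)|\le|t|^{1/2}$, so $x(t)\le-\sigma/2$ for $|t|\le\sigma^2/4$. Therefore

$$J(x)\ge-2\sigma+\sqrt{\sigma/2}\int_{|t|\le\sigma^2/4}|t|^{-3/4}\,dt=-2\sigma+4\sigma>0.$$

Thus $z=0$ is a local solution.

The function $\sqrt{s_-}$ is nonincreasing, vanishes for $s\ge0$, and has infinite slope from the left at $0$. So (2.1) gives

$$\varphi_t(s,v)=\begin{cases}s+\gamma(t)v,&s\ge0,\\ +\infty,&s<0,\end{cases}\qquad\partial^\uparrow L_t(0,0)=(-\infty,1]\times\{\gamma(t)\}.$$

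Conditions (i) and (iii) are clear. We have $\operatorname{Dom}\mathcal L=\operatorname{Dom}\varphi_t=[0,\infty)\times\mathbb R$ for every $t$, which gives (iv)(b). For $w$ in this half-plane,

$$L_t(e+\lambda w)-L_t(e)\le\lambda\|w\|\quad\text{for all }e\in\mathbb R^2,\ \lambda>0.$$

Hence (ii) holds, even in Lai's form with $k_1=1$ and $k_2=0$.

But (1.1) forces $\alpha=\gamma$ a.e., and $\gamma$ jumps from $1$ to $-1$ at $t=0$. No continuous $\alpha$ can satisfy this. ∎

Here $(-1,0)\in N$, so (iv′) fails. Taking $m(t)=1/|t|$ for $t\ne0$ instead gives a counterexample for every $p$, with $z=0$ a global solution, because $x(0)<0$ then forces $J(x)=+\infty$.

## References

1. G. Bonfanti and A. Cellina, *The validity of the Euler–Lagrange equation*, Discrete Contin. Dyn. Syst., **28** (2010), 511–517.
2. J. W. Chen and H. C. Lai, *Moreau–Rockafellar type theorems for generalized subgradient operators*, Nihonkai Math. J., **7** (1996), 155–176.
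3. J. W. Chen and H. C. Lai, *On the generalized Euler–Lagrange equations*, J. Math. Anal. Appl. (1997).
4. F. H. Clarke, *The Euler–Lagrange differential inclusion*, J. Differential Equations, **19** (1975), 80–90.
5. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
6. F. H. Clarke, *Necessary conditions in dynamic optimization*, Mem. Amer. Math. Soc., **173** (2005), no. 816.
7. R. Correa, A. Hantoute and P. Pérez-Aros, *Sequential and exact formulae for the subdifferential of nonconvex integral functionals*, arXiv:1803.05521.
8. J. Diestel and J. J. Uhl, Jr., *Vector Measures*, Amer. Math. Soc., Providence, 1977.
9. P. Evgeniev, *Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces*, arXiv:2612.11621.
10. J. G. Garrido, P. Pérez-Aros and E. Vilches, *Integral functionals on nonseparable Banach spaces with applications*, arXiv:2208.00507.
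11. A. D. Ioffe and R. T. Rockafellar, *The Euler and Weierstrass conditions for nonsmooth variational problems*, Calc. Var. Partial Differential Equations, **4** (1996), 59–87.
12. H. C. Lai, *Integral functional and Euler–Lagrange inclusion*, RIMS Kôkyûroku, **1031** (1998), 14–28.
13. P. D. Loewen and R. T. Rockafellar, *The adjoint arc in nonsmooth optimization*, Trans. Amer. Math. Soc., **325** (1991), 39–72.
14. R. T. Rockafellar, *Conjugate convex functions in optimal control and the calculus of variations*, J. Math. Anal. Appl., **32** (1970), 174–222.
15. R. T. Rockafellar, *Directionally Lipschitzian functions and subdifferential calculus*, Proc. London Math. Soc., **39** (1979), 331–355.
16. R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*, Canad. J. Math., **32** (1980), 257–280.
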